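# A Short Convergence Rate Proof for Simulation-Based Projected Equation Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof that simulation-based iterations for linear projected equations stay within $O(1/k)$ of the solution computed directly from the first $k$ samples, whatever the scaling. The proof rests on one observation: the sum of all past temporal differences remains bounded. For nonsingular unconstrained problems, it covers the scaled and proximal iterations whenever their deterministic versions converge, and the regularized regression iteration with bounded covariance weights. For strongly monotone problems with a convex constraint, it covers the proximal iteration, and the projection iteration with the usual contraction stepsizes. Other stepsizes are covered at nondegenerate solutions of polyhedral problems, provided the iteration converges and its deterministic version converges linearly. An example shows that nondegeneracy cannot be dropped from this last result.**

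***Index Terms*—Approximate dynamic programming, convergence rate, projected equations, temporal difference methods, variational inequalities.**

## I. Introduction

We study the rate at which simulation-based methods solve the equation

$$x=\Pi(Ax+b). \tag{1}$$

Here $A$ is an $n\times n$ matrix, and $\Pi$ projects onto a nonempty closed convex subset $\hat S$ of the range of an $n\times s$ matrix $\Phi$. The projection norm is $\|x\|_\Xi=\sqrt{x'\Xi x}$, where $\Xi$ is diagonal and its diagonal is a positive probability vector $\xi$. Let

$$\hat R=\{r\mid \Phi r\in\hat S\},\qquad C=\Phi'\Xi(I-A)\Phi,\qquad d=\Phi'\Xi b.$$

Then $\Phi r^*$ solves (1) exactly when $r^*\in\hat R$ solves the variational inequality (VI)

$$(Cr^*-d)'(r-r^*)\ge 0,\qquad \forall r\in\hat R. \tag{2}$$

### A. The Methods

We use the framework of Bertsekas [1], with the sampling scheme of [2]. Index pairs $(i_t,j_t)$ are generated so that, with probability 1, each pair $(i,j)$ has limiting frequency $\xi_ip_{ij}$. The $p_{ij}$ are transition probabilities, positive whenever $a_{ij}\ne0$. With $\phi(i)'$ denoting the $i$th row of $\Phi$, sample $t$ contributes the temporal difference (TD) term

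$$g_t(r)=\phi(i_t)\Big(\phi(i_t)'r-\frac{a_{i_tj_t}}{p_{i_tj_t}}\phi(j_t)'r-b_{i_t}\Big), \tag{3}$$

where $0/0=0$. The estimates $C_k$ and $d_k$ are defined by

$$(k+1)(C_kr-d_k)=\sum_{t=0}^k g_t(r). \tag{4}$$

There are finitely many pairs, so for some constant $M$, with probability 1,

$$C_k\to C,\qquad d_k\to d,\qquad \|g_t(r)\|\le M(1+\|r\|)\quad\forall t,r. \tag{5}$$

The direct method, which extends the LSTD algorithm [3], computes $r_k^*\in\hat R$ such that

$$(C_kr_k^*-d_k)'(r-r_k^*)\ge0,\qquad\forall r\in\hat R. \tag{6}$$

Three iterative alternatives are analyzed in [1]. The *projection method*, which extends the LSPE algorithm, is

$$r_{k+1}=P_{D_k,\hat R}\big[r_k-\gamma D_k^{-1}(C_kr_k-d_k)\big]. \tag{7}$$

Here $\gamma>0$, the matrices $D_k$ and their limit $D$ are symmetric positive definite, and $P_{D_k,\hat R}$ projects onto $\hat R$ in the norm $\|\cdot\|_{D_k}$. The *proximal method*, with $\beta>0$, finds $r_{k+1}\in\hat R$ such that

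$$\big(C_kr_{k+1}-d_k+\beta(r_{k+1}-r_k)\big)'(r-r_{k+1})\ge0,\qquad\forall r\in\hat R. \tag{8}$$

The *regression method*, for $\hat R=\Re^s$ and symmetric positive definite $\Sigma_k$, is

$$r_{k+1}=r_k-(C_k'\Sigma_k^{-1}C_k+\beta I)^{-1}C_k'\Sigma_k^{-1}(C_kr_k-d_k). \tag{9}$$

The *deterministic version* of (7) or (8) uses $C,d,D$ in place of $C_k,d_k,D_k$. Our statements concern large $k$, and a method may be started from any point at any index after which it is well defined.

### B. The Rate of Convergence Result

The main conclusion of [1] is that scaling has no asymptotic effect on these methods. It is expressed in Section IV-D of [1] by the relation

$$\|\Phi r_k-\Phi r_k^*\|\ll\|\Phi r_k-\Phi r^*\|\qquad\text{for large }k, \tag{10}$$

for $\Phi$ of full rank, together with the fact that $\Phi r_k^*$ does not depend on the basis $\Phi$. The phenomenon was first described by Bertsekas, Borkar, and Nedić [4]. Yu and Bertsekas [5] made it precise for unconstrained LSPE by showing that $r_k-r_k^*=O(1/k)$, whereas the simulation error is typically of order $1/\sqrt k$. We use the same interpretation. The general proof is omitted from [1], where it is described as long and similar to that of [5].

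The argument of [5], the simplest that we know, treats $r_k^*$ as a moving target. Convergence is established first. Next, the changes of the estimates and of $r_k^*$ from one sample to the next are bounded. Finally, these bounds are propagated through a recursion for $r_k-r_k^*$. General tracking results for contractions and VIs [6], [7] likewise take a bound on the motion of the target as their input.

### C. A Different Proof

We follow the unnormalized sum

$$z_k=\sum_{t=0}^k g_t(r_k).$$

An iteration shrinks this sum by a fixed factor, and a new sample adds one term to it. Hence it is bounded, and division by $k+1$ gives the result. We need no prior convergence theorem, no comparison of consecutive inverses or consecutive solutions $r_k^*$, and no rate of convergence for $D_k$. With constraints, the same argument applies after a normal vector is added to $z_k$.

The recursion for $z_k$ is not new. Geramifard, Bowling, and Sutton [8] use it to update the sum of TD terms in their iLSTD algorithm, and our contribution is to use it as the convergence rate proof. A related stable recursion, for rescaled steps, appears in the analysis of momentum methods by Devraj, Bušić, and Meyn [9]. The device of adding two VIs is standard [10], and condition (17) below is a classical type of contraction condition for splitting methods [11].

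### D. Summary of the Paper

Sections II and III prove the $O(1/k)$ bound without and with constraints. Section IV deduces the main result, Prop. 3, and shows that [1] must be qualified in two places. Its assertion for *every* convergent stepsize is false at degenerate constrained solutions, although we prove it at nondegenerate ones. Also, the regression method needs a bound on $\Sigma_k$ rather than on $\Sigma_k^{-1}$.

## II. The Unconstrained Case

In this section and the next, we fix a sample path and use only (4) and (5). The $g_t$ may be any affine mappings with these properties. The symbol $c$ denotes constants that may depend on the path but not on $k$.

When $\hat R=\Re^s$, all three methods have the form

$$r_{k+1}=r_k-G_k(C_kr_k-d_k) \tag{11}$$

for suitable matrices $G_k$.

*Proposition 1:* Let $C$ be invertible. Assume that for some $\rho<1$ and some induced matrix norm,

$$\|I-C_kG_k\|\le\rho\qquad\text{for large }k. \tag{12}$$

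Then the iterates (11) satisfy $r_k\to r^*$ and $r_k-r_k^*=O(1/k)$.

*Proof:* Let $z_k=(k+1)(C_kr_k-d_k)=\sum_{t=0}^kg_t(r_k)$. Separating the last term of $z_{k+1}$ and using (11), we obtain

$$z_{k+1}=(k+1)(C_kr_{k+1}-d_k)+g_{k+1}(r_{k+1})=(I-C_kG_k)z_k+g_{k+1}(r_{k+1}). \tag{13}$$

For large $k$ we have $r_k^*=C_k^{-1}d_k\to r^*$, and

$$r_k-r_k^*=\frac{C_k^{-1}z_k}{k+1}. \tag{14}$$

Thus $\|g_k(r_k)\|\le c+c\|z_k\|/(k+1)$ by (5), and (13) gives

$$\Big(1-\frac{c}{k+2}\Big)\|z_{k+1}\|\le\rho\|z_k\|+c. \tag{15}$$

The factor on the left tends to 1 and $\rho<1$, so $z_k$ is bounded. The result follows from (14). ■

## III. The Constrained Case

Let $E$ be the subspace spanned by $\hat R-\hat R$. We consider iterations that find $r_{k+1}\in\hat R$ such that

$$\big(C_kr_k-d_k+H_k(r_{k+1}-r_k)\big)'(r-r_{k+1})\ge0,\qquad\forall r\in\hat R. \tag{16}$$

The projection method corresponds to $H_k=D_k/\gamma$, and the proximal method to $H_k=C_k+\beta I$.

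We call a matrix $Q$, not necessarily symmetric, positive definite on $E$ if $u'Qu>0$ for all nonzero $u\in E$. An affine VI over $\hat R$ whose matrix has this property has exactly one solution ([10], Theorem 2.3.3).

*Proposition 2:* Let $H_k\to H$, where $H$ is positive definite on $E$, and write $|u|=\sqrt{u'Hu}$ for $u\in E$. Assume that for some $\rho<1$,

$$v'(H-C)u\le\rho\,|u|\,|v|,\qquad\forall u,v\in E. \tag{17}$$

Then the iterates (16) satisfy $r_k\to r^*$ and $r_k-r_k^*=O(1/k)$.

*Proof:* Let $|z|_*=\max\{z'u\mid u\in E,\ |u|\le1\}$. By (17), $u'Cu\ge(1-\rho)|u|^2$ on $E$. Hence for large $k$, the VIs (2), (6), and (16) have unique solutions.

Suppose that $y\in\hat R$ solves (6) with $d_k$ replaced by $d_k+w$. Test its VI at $r_k^*$, test (6) at $y$, and add. This gives $(y-r_k^*)'C_k(y-r_k^*)\le w'(y-r_k^*)$, so for large $k$,

$$|y-r_k^*|\le c|w|_*. \tag{18}$$

Taking $y=r^*$ and $w=(C_k-C)r^*-(d_k-d)$ shows that $r_k^*\to r^*$.

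Now let $S_k=\sum_{t=0}^kg_t$ and $u_k=(k+1)(r_{k+1}-r_k)$. Then (16) becomes

$$\big(S_k(r_k)+H_ku_k\big)'(r-r_{k+1})\ge0,\qquad\forall r\in\hat R. \tag{19}$$

In analogy with (13), define

$$z_{k+1}=(C_k-H_k)u_k+g_{k+1}(r_{k+1}). \tag{20}$$

Since $S_k(r_{k+1})=S_k(r_k)+C_ku_k$, the first factor in (19) equals $S_{k+1}(r_{k+1})-z_{k+1}$. Therefore, after the first iteration,

$$\big(S_k(r_k)-z_k\big)'(r-r_k)\ge0,\qquad\forall r\in\hat R. \tag{21}$$

Set $r=r_k$ in (19) and $r=r_{k+1}$ in (21), and add. We obtain $u_k'H_ku_k\le-z_k'u_k$, so $|u_k|\le(1+o(1))|z_k|_*$. By (17) and (20),

$$|z_{k+1}|_*\le(\rho+o(1))|z_k|_*+|g_{k+1}(r_{k+1})|_*.$$

On the other hand, (21) allows us to apply (18) with $y=r_k$ and $w=z_k/(k+1)$:

$$|r_k-r_k^*|\le\frac{c\,|z_k|_*}{k+1}.$$

The last two bounds and (5) give (15) for $|\cdot|_*$, with a slightly larger $\rho<1$. Hence $|z_k|_*$ is bounded, and the result follows. ■

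## IV. Rate of Convergence and Scaling

### A. The Main Result

For the projection method, (17) is the usual contraction condition: for some $\rho<1$,

$$v'(D-\gamma C)u\le\rho\|u\|_D\|v\|_D,\qquad\forall u,v\in E. \tag{22}$$

The standing assumption in [1] is that $\Xi(x-Ax-b)$ is strongly monotone over $\hat S$. When $\Phi$ has full rank, this says that $C$ is positive definite on $E$. There are then $\mu,\Lambda>0$ with

$$u'Cu\ge\mu\|u\|_D^2,\qquad v'Cu\le\Lambda\|u\|_D\|v\|_D,\qquad\forall u,v\in E.$$

Condition (22) holds for all $\gamma\in(0,2\mu/\Lambda^2)$. Indeed, define $Ku\in E$ by $v'DKu=v'Cu$ for all $v\in E$. Then

$$\|u-\gamma Ku\|_D^2\le(1-2\gamma\mu+\gamma^2\Lambda^2)\|u\|_D^2.$$

Condition (22) also holds for the LSPE choice $D=\Phi'\Xi\Phi$, $\gamma=1$, when $Ax+b$ is a $\|\cdot\|_\Xi$-contraction over $\hat S$, because then $v'(D-C)u=(\Phi v)'\Xi A\Phi u$.

*Proposition 3:* Let $\Phi$ have full rank, and assume one of the following.

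(a) $\hat R=\Re^s$, $C$ is invertible, and the method is (7) or (8). Its deterministic version is well defined and converges to $r^*$ from every starting point.

(b) $\hat R=\Re^s$, $C$ is invertible, and the method is (9), with $\{\Sigma_k\}$ bounded with probability 1.

(c) $C$ is positive definite on $E$, and the method is either (8), or (7) with $\gamma$ satisfying (22).

Then:

1. With probability 1, $r_k\to r^*$ and, in any norm,
$$\|\Phi r_k-\Phi r_k^*\|=O(1/k). \tag{23}$$
2. The vector $\Phi r_k^*$ depends only on $\hat S$ and the samples. Hence any two such methods that use the same $\hat S$ and samples produce sequences $\Phi r_k$ that differ by $O(1/k)$, whatever their $\Phi$, $D_k$, $\gamma$, $\beta$, and $\Sigma_k$.
3. If $\sqrt k(\Phi r_k^*-\Phi r^*)$ converges in distribution, then $\sqrt k(\Phi r_k-\Phi r^*)$ has the same limit. If $k\|\Phi r_k^*-\Phi r^*\|\to\infty$ in probability, then the ratio of the left side of (10) to the right side tends to 0 in probability.

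*Proof:* In cases (a) and (b), it suffices to show that $\limsup_k\|I-G_kC_k\|<1$ in some induced norm. Then (12) holds for the vector norm $\|C^{-1}z\|$, since $I-C_kG_k=C_k(I-G_kC_k)C_k^{-1}$ and $C^{-1}C_k\to I$.

In case (a), $G_k\to G$, where $G=\gamma D^{-1}$ or $G=(C+\beta I)^{-1}$. Deterministic convergence means that $I-GC$ has spectral radius less than 1. Such a matrix has some induced norm less than 1 ([12], Section 5.6).

In case (b), $I-G_kC_k=\beta(C_k'\Sigma_k^{-1}C_k+\beta I)^{-1}$. For large $k$, the eigenvalues of $C_k'\Sigma_k^{-1}C_k$ exceed some $\epsilon>0$, so the Euclidean norm of $I-G_kC_k$ is at most $\beta/(\beta+\epsilon)$.

In case (c), we use Prop. 2. For (7), condition (17) is (22). For (8), we have $H-C=\beta I$ and $|u|^2\ge(\beta+\epsilon)u'u$ on $E$ for some $\epsilon>0$, so (17) holds with $\rho=\beta/(\beta+\epsilon)$. This proves part 1.

With $x=\Phi r_k^*$ and $y=\Phi r$, the VI (6) reads

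$$\sum_{t=0}^k\Big(x_{i_t}-\frac{a_{i_tj_t}}{p_{i_tj_t}}x_{j_t}-b_{i_t}\Big)(y_{i_t}-x_{i_t})\ge0,\qquad\forall y\in\hat S.$$

This does not involve $\Phi$, which proves part 2. Part 3 follows from (23) and the triangle inequality. ■

Relation (10) requires some lower bound on the simulation error, as in part 3, because its two sides are equal whenever $r_k^*=r^*$. For example, let $\hat R=\Re^s$, and let the sampled pairs form an irreducible Markov chain. Since

$$r_k^*-r^*=-\frac{1}{k+1}C_k^{-1}\sum_{t=0}^kg_t(r^*),$$

the central limit theorem gives a Gaussian limit in part 3. Both conclusions of that part then apply, unless the limiting covariance is zero.

The proof of Prop. 3 is complete. The remaining subsections examine the scope of its assumptions.

### B. Two Counterexamples

Let $n=2$, $A=0$, $b=(1,-1)'$, and $\Phi=(1,1)'$, and let the $i_t$ be independent and uniform. Then $C_k=1$, $r^*=0$, and $d_k=w_k/(k+1)$, where $w_k$ is a sum of $k+1$ independent random signs.

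First take $\hat R=[0,\infty)$, $D_k=1$, $\gamma=3$, and $r_0=0$. With $y^+=\max\{y,0\}$, we have

$$r_k^*=d_k^+,\qquad r_{k+1}=(3d_k-2r_k)^+.$$

The deterministic version reaches $r^*$ in one step from any point of $\hat R$. The simulated version also converges, since $0\le r_{k+1}\le3d_k^+$.

For even $k$, the integer $w_k$ is odd, so $w_{k+1}\le2w_k^+$ and $d_{k+1}\le2d_k^+$. Thus $r_k=0$ implies $r_{k+2}=(3d_{k+1}-6d_k^+)^+=0$. By induction, the right side of (10) vanishes for all even $k$, while the left side is of order $1/\sqrt k$ with probability about $1/2$. So convergence alone implies neither (10) nor (23).

Next take $\hat R=\Re$, and use (9) with $\beta=1$ and $\Sigma_k=k+1$, so that $\Sigma_k^{-1}$ is bounded. Then

$$r_k=\frac{r_0+d_0+\cdots+d_{k-1}}{k+1}\to0.$$

By Lindeberg's theorem, $\sqrt k\,r_k$ is asymptotically normal with variance $\int_0^1(\log x)^2dx=2$, whereas $\sqrt k\,r_k^*$ has limiting variance 1. So the bound on $\Sigma_k$ in case (b) cannot be omitted.

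### C. Other Stepsizes at Nondegenerate Solutions

In the first example, the active constraint has a zero multiplier. When this is excluded, the stepsize need not satisfy (22). The constraints are then identified in finitely many steps, by a standard argument (cf. Burke and Moré [13]), and Prop. 1 applies.

*Proposition 4:* Let $\hat R=\{r\mid h_j'r\le\eta_j,\ j=1,\dots,m\}$, and let $C$ be positive definite on $E$. Let $J$ index the constraints active at $r^*$, and assume that

$$d-Cr^*=\sum_{j\in J}\pi_jh_j,\qquad \pi_j>0\quad\forall j\in J.$$

Assume also that, for some $c$ and $\theta<1$, the deterministic version of (7) satisfies $\|r_k-r^*\|\le c\,\theta^k\|r_0-r^*\|$ for all $r_0\in\hat R$. Then (23) holds for method (7) on almost every sample path where $r_k\to r^*$.

*Proof:* Let $F=\{r\mid h_j'r=\eta_j,\ j\in J\}$. Suppose that $y_k\in\hat R$, $y_k\to r^*$, and that $\nu_k\to d-Cr^*$, where $\nu_k$ is an outward normal to $\hat R$ at $y_k$. We claim that eventually $y_k\in F$ and $\nu_k\perp F-r^*$.

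Let $I$ be the active set of $y_k$ for infinitely many $k$. Then $I\subset J$. For these $k$, Farkas' lemma places $\nu_k$ in the closed cone generated by $\{h_j\mid j\in I\}$, so $d-Cr^*$ also lies in this cone. Hence

$$0=(d-Cr^*)'(y_k-r^*)=\sum_{j\in J}\pi_j(h_j'y_k-\eta_j).$$

No term is positive, so all terms vanish and $I=J$. There are finitely many possible $I$, and the claim follows.

Apply the claim to (16) with $H_k=D_k/\gamma$, and to (6), noting that $r_k^*\to r^*$ by (18). Eventually, $r_k$ and $r_k^*$ are generated by the corresponding unconstrained methods on $F$. If $F=\{r^*\}$, we are done. Otherwise write $r=r^*+Wv$, where the columns of $W$ form a basis of $F-r^*\subset E$. In these coordinates, the samples are $W'g_t(r^*+Wv)$, the limit matrix $W'CW$ is invertible, and $G_k=\gamma(W'D_kW)^{-1}$.

The claim also shows that, near $v=0$, the deterministic iteration is multiplication by $I-\gamma(W'DW)^{-1}W'CW$. By the assumed estimate, trajectories starting close enough to 0 stay in this neighborhood and converge to 0. The matrix therefore has spectral radius less than 1, and Prop. 1 applies as in case (a) of Prop. 3. ■

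### D. Dependent Features and Multistep Methods

For method (7), the rank assumption can be removed by the change of variables in Section III-B of [1]; see [14] for a broader study of singular unconstrained systems. Write $\Phi=\Psi B$, where $\Psi$ has full column rank and $B$ has full row rank. The constraint and the linear term in the quadratic program defining (7) depend on $r$ only through $v=Br$. Moreover, with $v_k=Br_k$,

$$\min_{Br=v}\|r-r_k\|_{D_k}^2=(v-v_k)'(BD_k^{-1}B')^{-1}(v-v_k).$$

Thus $v_k$ follows (7) with features $\Psi$ and scaling $(BD_k^{-1}B')^{-1}$. If that iteration satisfies (a) or (c), the conclusions of Prop. 3 about $\Phi r_k=\Psi v_k$ remain valid.

In the multistep methods ($\lambda>0$), the leading factor $\phi(i_t)$ in (3) is replaced by an eligibility vector. Assume that the resulting averages converge, and that (12) or (17) holds for them, along with the other hypotheses of the corresponding proposition. If the eligibility vectors are bounded, as they are when $a_{ij}=\alpha p_{ij}$ with $0\le\alpha\lambda<1$, the proofs apply without change.

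Otherwise, replace $M$ in (5) by $M_t$, defined as 1 plus the sum of the norms of the two coefficients of $g_t$. Convergence of the averages gives $M_t=o(t)$, so (15) becomes

$$\|z_{k+1}\|\le\bar\rho\|z_k\|+cM_{k+1}$$

for some $\bar\rho<1$ and large $k$. If the expectations of $M_t$ are bounded, iterating this inequality and applying Markov's inequality shows that $k(r_k-r_k^*)$ is bounded in probability. This is enough for part 3 of Prop. 3.

## V. Conclusions

We have derived the asymptotic irrelevance of scaling, under the conditions of Props. 3 and 4, from the boundedness of a single sequence. In effect, each iterate is the exact output of the direct method after a bounded change to the sum of the samples. The same argument proves convergence under the conditions of Prop. 3, and it handles convex constraints through the addition of two VIs. At degenerate constrained solutions, a convergent stepsize outside the contraction range can alter the asymptotic error, so the assertion of [1] needs a restriction there.
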